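\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Int}{\operatorname{Int}(\mathbb{X})}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\vs}{\underline{v}}
\newcommand{\vS}{\overline{v}}

\title{Stochastic Optimal Control with State Constraints and Tangential Noise: A Comparison Principle in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

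\begin{document}
\maketitle

\begin{abstract}
We consider a degenerate diffusion with Lipschitz coefficients, controlled in both drift and dispersion, that must remain in a compact $C^2$ domain of $\R^d$. At the boundary we assume that some control has strictly inward drift and tangential noise, this noise being either Lipschitz in the boundary point or uniformly elliptic along the boundary. Its rank is arbitrary. We prove comparison for semicontinuous solutions of the state-constrained Hamilton--Jacobi--Bellman equation under a pointwise recurrence condition on the noise of one control relative to another. The value function is then continuous, is the same for the open and the closed constraint, and is the uniform limit of reflected problems with large boundary cost. The condition holds in every dimension if all controls with tangential noise have rank at least $d-3$. It also holds if the tangential covariances contain a uniformly elliptic family of effective dimension at most two. Examples with smooth coefficients show that both thresholds are sharp.
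\end{abstract}

\noindent\textbf{Keywords:} Stochastic Optimal Control, State Constraints, Inward Pointing Condition, Viscosity Solutions, Comparison Principle, Coupling, Neumann Boundary Condition.

\section{Introduction}

A controlled diffusion can be confined to a domain in two ways. One may reflect it at the boundary and charge a price $h$ for each unit of reflection, or one may admit only those controls under which it never leaves. Calixto, da Costa and Valle~\cite{CCV} study the first model when the dispersion is degenerate and depends on the control, and characterize its value by a Hamilton--Jacobi--Bellman (HJB) equation with a Neumann condition. They propose it as a model of state constraints. This raises the question of whether it recovers the constrained problem as $h\to\infty$. The answer rests on a comparison principle for the state-constrained HJB equation.

For deterministic systems, Soner~\cite{Soner} showed that the constrained problem is well posed if at each boundary point some control points uniformly inward; see also~\cite{CDL}. For diffusions, the natural analogue asks for a control with inward drift and no noise in the normal direction. The standard results assume more. Katsoulakis~\cite{Kat} proved comparison for subsolutions that attain their boundary values inside a cone. In the control applications of~\cite{Kat,IL,BN,Rokhlin}, the assumption is, roughly, that an inward control turns the noise off altogether.

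Tangential noise has been treated for exit time problems. Barles and Burdeau~\cite{BB} allow it when the dispersion is uncontrolled. Barles and Rouy~\cite{BR} and Chaumont~\cite{Chaumont} allow control in the dispersion, under structural restrictions on the controls whose noise is tangential. A different regime, in which the boundary carries a control problem of its own, is studied in~\cite{BDE}.

The difficulty is one of scale. A trajectory that moves inward by $t$ is displaced sideways by $\sqrt t$. It therefore leaves every cone, and in high dimension it need not return. We do not ask it to return. We let a second trajectory move as well, and ask only that the \emph{difference} of the two enter a cone. Noise directions that the second trajectory uses can be removed from the difference by coupling. What matters is whether the remaining noise is recurrent.

Our main results, Theorems~\ref{tm:comparison} and~\ref{tm:value}, give comparison, continuity of the value function, and uniform convergence of the reflected problems under two boundary hypotheses. The first, $\mathbf S_1$, holds if the noise of the inward controls is Lipschitz in the boundary point. It also holds, with no continuity of the selection, if that noise is uniformly elliptic along the boundary. The second, $\mathbf S_2$, is the recurrence condition. Given $\mathbf S_1$, it holds in each of the following cases, in any dimension.
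\begin{itemize}
\item No control with tangential noise loses more than two of the $d-1$ tangential directions. The lost directions may depend on the control.
\item There are finitely many controls, and the inward one has at most two noise directions that any given tangential control lacks.
\item The tangential covariances contain a uniformly elliptic family whose effective dimension, defined through the fundamental solution of Armstrong, Sirakov and Smart~\cite{ASS}, is at most two.
\end{itemize}
The cases of a noiseless inward control and of uncontrolled dispersion are also covered. Theorem~\ref{tm:sharp} shows that the number two cannot be increased in any of the three items. In the last one, every family of effective dimension larger than two occurs in a counterexample. This is sharpness for classes of systems: we do not claim that $\mathbf S_2$ is necessary for each individual system.

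Several ingredients of the proof are borrowed. The final doubling of variables with an inward shift goes back to~\cite{Soner,Kat}. Couplings other than the synchronous one were used in~\cite{LR} and, in analytic form, in~\cite{IshiiLions}. Small rotations of the driving noise appear in Krylov's quasiderivatives~\cite{Krylov}. The summation over scales is modelled on Wiener's test, and its borderline divergence is the one in Spitzer's test for planar Brownian motion~\cite{Spitzer}. The new step is the cone property for pairs, Proposition~\ref{pr:cone}.

Section~\S\ref{sec:main} sets up the control problems. The boundary hypotheses are stated and verified in Subsection~\S\ref{subsec:hyp}. In Subsection~\S\ref{subsec:semi} we obtain a subsolution and a supersolution from the value functions. Subsection~\S\ref{subsec:comp} contains the main theorems and their proofs, and Subsection~\S\ref{subsec:ex} contains the examples.

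\section{Stochastic Optimal Control with State Constraints and Tangential Noise}
\label{sec:main}

As in~\cite{CCV}, let $\X=\{\phi\leqslant0\}\subset\R^d$ be compact, where $\phi\in C^2_b(\R^d)$, $\Int=\{\phi<0\}$, and $|D\phi|=1$ on $\partial\X=\{\phi=0\}$. We put $\psi:=-\phi$, so that $n(q):=D\psi(q)$ is the inner unit normal at $q\in\partial\X$. Let $\U$ be a compact subset of a Euclidean space and $W$ a $d_W$-dimensional Brownian motion. We denote by $\mathcal U$ the set of $\U$-valued processes that are progressively measurable for the augmented filtration of $W$. Throughout, $\beta>0$ is arbitrary and the following hypothesis is in force.

\begin{itemize}
\item[$\mathbf H$] The drift $\mu$, the $d\times d_W$ dispersion $\sigma$ and the cost $L$ are bounded and continuous on $\R^d\times\U$, and Lipschitz in $x$ uniformly in $u$.
\end{itemize}

For $u\in\mathcal U$, consider the unreflected system and its cost,
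\[
dX=\mu(X,u)\,dt+\sigma(X,u)\,dW,\quad X(0)=x,\qquad J_x(u):=\Ex\int_0^\infty e^{-\beta t}L(X,u)\,dt .
\]
For $x\in\Int$, the value functions of the closed and the open constraint are
\begin{align*}
V(x)&:=\inf\{J_x(u): X(t)\in\X\text{ for all }t\geqslant 0\text{, a.s.}\},\\
V^\circ(x)&:=\inf\{J_x(u): X(t)\in\Int\text{ for all }t\geqslant0\text{, a.s.}\}.
\end{align*}
For a constant $h\geqslant0$, let $v_h$ be the value function of the reflected problem of~\cite{CCV}. There the term $-D\phi(X)\,dl$ is added to the dynamics, where $l$ is nondecreasing, grows only on $\partial\X$ and keeps $X$ in $\X$. The term $h\,\Ex\int_0^\infty e^{-\beta t}dl$ is added to the cost, and the infimum is over all of $\mathcal U$. Clearly $v_h$ is nondecreasing in $h$. A control that respects the constraint produces no reflection, so
\begin{equation}\label{eq:order}
v_h\leqslant V\leqslant V^\circ\quad\text{in }\Int .
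\end{equation}

Write $\Lc^u\varphi:=\mu(\cdot,u)\cdot D\varphi+\frac12\Tr\big(\sigma\sigma^\top(\cdot,u)D^2\varphi\big)$. The HJB equation is
\begin{equation}\label{eq:hjb}
\beta v-\min_{u\in\U}\{\Lc^uv+L(\cdot,u)\}=0 .
\end{equation}

\begin{definition}\label{df:visc}
A \emph{subsolution} is a bounded upper semicontinuous function $\vs$ on $\Int$ such that
\[
\beta\vs(x)\leqslant\Lc^u\varphi(x)+L(x,u)\quad\text{for every }u\in\U
\]
whenever $\varphi\in C^2$ and $\vs-\varphi$ has a local maximum at $x\in\Int$. It is always extended to $\partial\X$ by
\begin{equation}\label{eq:ext}
\vs(p):=\limsup_{\Int\ni x\to p}\vs(x).
\end{equation}
A \emph{supersolution} is a bounded lower semicontinuous function $\vS$ on $\X$ such that
\[
\beta\vS(x)\geqslant\Lc^u\varphi(x)+L(x,u)\quad\text{for some }u\in\U
\]
whenever $\varphi\in C^2$ and $\vS-\varphi$ has a local minimum relative to $\X$ at $x\in\X$, boundary points included. A \emph{constrained viscosity solution} of \eqref{eq:hjb} is a function in $C(\X)$ with both properties.
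\end{definition}

\subsection{The Boundary Hypotheses}
\label{subsec:hyp}

A control value $u$ is \emph{tangential} at $q\in\partial\X$ if $\sigma(q,u)^\top n(q)=0$. It is \emph{inward} if, in addition, $\Lc^u\psi(q)>0$. Its \emph{rank} is that of $\sigma(q,u)$. By \emph{Soner's condition} we mean that at each $q\in\partial\X$ there is a tangential control $\alpha(q)$, with $\inf_q\Lc^{\alpha(q)}\psi(q)>0$.

The following hypotheses concern a single point $p\in\partial\X$. They involve a subspace $E\subset n(p)^\perp$ and a constant $K\geqslant1$. We write $n=n(p)$, denote by $\Pi$ the orthogonal projection onto $E$, and put $\Pi^\perp=I-\Pi$. All objects may depend on $p$ in an arbitrary way.

\begin{itemize}
\item[$\mathbf S_1$] For each $q\in\partial\X$ near $p$ there is a control $\alpha(q)$, tangential at $q$, such that
\[
\Lc^{\alpha(q)}\psi(q)\geqslant\frac1K,\qquad
|\sigma(q,\alpha(q))^\top e|\geqslant\frac{|e|}K\quad(e\in E),\qquad
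|\Pi^\perp\sigma(q,\alpha(q))|\leqslant K|q-p| .
\]
\item[$\mathbf S_2$] There is a positive function $N\in C^2(E\setminus\{0\})$, positively homogeneous of degree one, with the following property. For every $u\in\U$ and $\zeta\in E\setminus\{0\}$ there are $a\in\U$, $\vartheta\in[0,1]$, a $d_W\times d_W$ matrix $T$ with $|T|\leqslant K$, and matrices $M_0,M_1$ with ranges in $E$, such that
\begin{equation}\label{eq:S2a}
|M_0-\sigma(p,u)T|\leqslant K|\sigma(p,u)^\top n|,\qquad M_1=\vartheta\,\sigma(p,a),
\end{equation}
and $M:=M_0+M_1$ satisfies
\begin{equation}\label{eq:S2b}
\Tr\big(M^\top D^2(\log N)(\zeta)\,M\big)\leqslant0,\qquad |M^\top DN(\zeta)|\geqslant1/K .
\end{equation}
\end{itemize}

\begin{remark}
Condition \eqref{eq:S2b} says that, when $d\zeta=M\,dW$, the process $N(\zeta)$ has Bessel dimension at most two. In \eqref{eq:S2a}, an opponent chooses $u$. We answer with a control $a$, and may correct its noise by anything in the range of the opponent's noise. If $E=\{0\}$, then $\mathbf S_2$ is vacuous.
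\end{remark}

\begin{lemma}\label{lm:S1}
Assume Soner's condition. Then $\mathbf S_1$ holds at $p$ in each of the following cases:
\begin{itemize}
\item[(i)] $q\mapsto\sigma(q,\alpha(q))$ is Lipschitz near $p$, with $E=\Ran\sigma(p,\alpha(p))$;
\item[(ii)] for some $c>0$, $|\sigma(q,\alpha(q))^\top e|\geqslant c|e|$ for all $q$ near $p$ and $e\perp n(q)$, with $E=n^\perp$;
\item[(iii)] $E:=\Ran\sigma(p,u)$ does not depend on $u$.
\end{itemize}
Case (ii) is automatic if all tangential controls, at all boundary points, have rank $d-1$.
\end{lemma}

\begin{proof}
Case (i) is immediate, and (ii) follows from $|n(q)-n|\leqslant C|q-p|$. For (iii), write $\sigma(q,\alpha(q))=\sigma(p,\alpha(q))+O(|q-p|)$ and use the compactness of $\U$. The last assertion holds because the pairs $(q,u)$ with $u$ tangential at $q$ form a compact set.
\end{proof}

To state the criteria for $\mathbf S_2$, we recall the main theorem of~\cite{ASS}. Let $\A$ be a nonempty compact set of positive definite $k\times k$ matrices, $k\geqslant2$. There is a unique number $\alpha^*>-1$ for which
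\[
\max_{a\in\A}\Tr(aD^2\Phi)=0\quad\text{in }\R^k\setminus\{0\}
\]
has a solution of the following form: $\Phi$ is homogeneous of degree $-\alpha^*$ and $\alpha^*\Phi>0$ if $\alpha^*\neq0$, while $\Phi(r\zeta)=\Phi(\zeta)-\log r$ for $r>0$ if $\alpha^*=0$. By the Evans--Krylov theorem~\cite[Chapter 6]{CC}, $\Phi$ is $C^2$ away from the origin. We call
\[
\mathfrak d(\A):=2+\alpha^*
\]
the \emph{effective dimension} of $\A$. It does not depend on the choice of basis. For a single matrix it equals $k$, and for $\A=\{I\leqslant a\leqslant\Lambda I\}$ it equals $1+(k-1)/\Lambda$.

\begin{lemma}\label{lm:S2}
Assume $\mathbf S_1$ at $p$. After enlarging $K$, hypothesis $\mathbf S_2$ holds at $p$ in each of the following cases:
\begin{itemize}
\item[(a)] every control that is tangential at $p$ has rank at least $d-3$;
\item[(b)] $\sigma(p,\cdot)$ takes finitely many values, and $E\cap\Ran\sigma(p,u)$ has codimension at most two in $E$ for every tangential $u$;
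\item[(c)] $\sigma\sigma^\top(p,u)\geqslant c\,\Pi_F$ for all $u$, where $c>0$ and $\Pi_F$ is the orthogonal projection onto a subspace $F\subset E$ of codimension at most two in $E$;
\item[(d)] $\dim E\geqslant2$, and there is a compact set of controls $a$ with $\Ran\sigma(p,a)=E$ whose covariances on $E$ form a family $\A$ with $\mathfrak d(\A)\leqslant2$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $E\neq\{0\}$.

\emph{Step 1 (A property common to (a), (b) and (c)).} We claim that for each $u$ there are a subspace $F_u\subset E$ of codimension at most two and a linear map $T_u:F_u\to\R^{d_W}$ such that
\begin{equation}\label{eq:right}
|T_u|\leqslant C,\qquad|\sigma(p,u)T_ue-e|\leqslant C|\sigma(p,u)^\top n|\,|e|\quad(e\in F_u),
\end{equation}
with $C$ independent of $u$. If $|\sigma(p,u)^\top n|$ exceeds a fixed positive number, take $F_u=E$ and $T_u=0$. In cases (b) and (c), the remaining controls are handled by the pseudoinverse of $\sigma(p,u)$.

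In case (a) with $d\leqslant3$, take $F_u=\{0\}$. If $d\geqslant4$, compactness shows that $(I-nn^\top)\sigma(p,u)$ has $d-3$ singular values bounded away from zero whenever $|\sigma(p,u)^\top n|$ is small. It thus has a uniformly bounded right inverse on a subspace of codimension two in $n^\perp$. Let $F_u$ be the intersection of that subspace with $E$. The error in \eqref{eq:right} is then $nn^\top\sigma(p,u)T_ue$, which proves the claim.

\emph{Step 2 (\eqref{eq:right} implies $\mathbf S_2$).} Let $a=\alpha(p)$ and $\sigma_a=\sigma(p,a)$, whose range is $E$. Use linear coordinates on $E$ in which $\sigma_a\sigma_a^\top=I$, and let $N$ be the Euclidean norm in these coordinates. Fix $u$ and, by homogeneity, $\zeta$ with $N(\zeta)=1$.

After shrinking $F_u$, its orthogonal complement $P$ in $E$ has dimension $\min\{2,\dim E\}$. Write the projection of $\zeta$ onto $P$ as $\vartheta e_1$, with $\vartheta\in[0,1]$ and $e_1\in P$ a unit vector. Complete $e_1$ to an orthonormal basis $e_1,e_2$ of $P$, with $e_2=0$ if $\dim P=1$. Put
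\[
M:=(\zeta e_1^\top+\vartheta e_2e_2^\top)\sigma_a,\qquad M_1:=\vartheta\sigma_a,\qquad M_0:=M-M_1 .
\]
The matrices $M$ and $M_1$ have the same projection onto $P$. Hence $\Ran M_0\subset F_u$, and $T:=T_uM_0$ satisfies \eqref{eq:S2a}. Since $e_2\perp\zeta$, we have $|M^\top\zeta|=1$ and
\[
\Tr\big(M^\top D^2(\log N)(\zeta)M\big)=\Tr(MM^\top)-2|M^\top\zeta|^2\leqslant1+\vartheta^2-2\leqslant0 .
\]

\emph{Step 3 (Case (d)).} Put $N=e^{-\Phi}$ if $\alpha^*=0$, and $N=(-\Phi)^{1/|\alpha^*|}$ if $\alpha^*<0$. In both cases $\log N$ is a concave increasing function of $-\Phi$. Take $T=0$, $M_0=0$, $\vartheta=1$, and a control $a$ attaining the maximum in the equation for $\Phi$ at $\zeta$. This gives the first part of \eqref{eq:S2b}. The second follows from ellipticity and $\zeta\cdot DN=N$.
\end{proof}

Case (c), with $F=E$, applies in the situation of Lemma~\ref{lm:S1}(iii), and so includes uncontrolled dispersion.

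We shall use $\mathbf S_1$ at interior points as follows. For $x\in\X$ near $p$, let $q$ be a nearest boundary point, so that $|x-q|\leqslant C\psi(x)$ and $|q-p|\leqslant2|x-p|$. Put $\hat a(x)=\alpha(q)$ and $\hat\sigma(x)=\sigma(x,\hat a(x))$. Then, for some $\nu>0$ and all $x\in\X$ near $p$,
\begin{equation}\label{eq:inward}
\Lc^{\hat a(x)}\psi(x)\geqslant\nu,\quad
|\hat\sigma^\top D\psi|\leqslant C\psi,\quad
|\hat\sigma^\top e|\geqslant\nu|e|\ \ (e\in E),\quad
|\Pi^\perp\hat\sigma(x)|\leqslant C|x-p| .
\end{equation}
The first two inequalities give, at interior points,
\begin{equation}\label{eq:log}
\Lc^{\hat a(x)}(-\log\psi)(x)\leqslant C .
\end{equation}
No measurability of $\hat a$ will be needed.

\subsection{Subsolutions and Supersolutions from the Value Functions}
\label{subsec:semi}

The two lemmas of this subsection are of a standard kind; compare~\cite{BN,Rokhlin}. The covering argument in the first one is that of Bouchard and Touzi~\cite{BT}.

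\begin{lemma}\label{lm:sub}
If $\mathbf S_1$ holds at every boundary point, then $V^\circ$ is a subsolution.
\end{lemma}

\begin{proof}
\emph{Step 1 (The state can be kept in $\Int$).} By \eqref{eq:log} and the compactness of $\partial\X$, there is a constant $C$ with the following property. Each interior point is the centre of a closed ball in $\Int$ on which a single control value $a$ satisfies $\Lc^a(-\log\psi)\leqslant C$. Choose countably many such balls, so that the concentric balls of half the radius form a locally finite cover of $\Int$.

Start at any stopping time at which the state is interior. Select the first half-ball that contains the state, use its control value until the state reaches the boundary of the full ball, and repeat. Up to the limit of the switching times, $-\log\psi(X(t))-Ct$ is a local supermartingale, bounded below on bounded time intervals. On such an interval the path therefore stays, almost surely, in a compact subset of $\Int$. That subset meets finitely many half-balls, and the path is uniformly continuous because the coefficients are bounded. Hence the switching times tend to infinity. In particular $|V^\circ|\leqslant\bar L/\beta$, where $\bar L:=\sup|L|$.

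\emph{Step 2 (Upper semicontinuity).} For any $u\in\mathcal U$, let $\tau$ be the exit time from $\Int$, and set
\[
\hat J_x(u):=\frac{\bar L}\beta-\Ex\int_0^\tau e^{-\beta t}\big(\bar L-L(X,u)\big)\,dt .
\]
If $\tau=\infty$ a.s., then $\hat J_x(u)=J_x(u)$. For general $u$, switch to the strategy of Step~1 when $\psi(X)$ first falls to $\iota$. The resulting costs have upper limit at most $\hat J_x(u)$ as $\iota\downarrow0$. Thus $V^\circ=\inf_{u\in\mathcal U}\hat J(u)$. The exit time from an open set is a lower semicontinuous function of the path. By Fatou's lemma each map $x\mapsto\hat J_x(u)$ is upper semicontinuous, and hence so is $V^\circ$.

\emph{Step 3 (The inequality).} As $V^\circ$ is bounded, it suffices to consider $\varphi\in C^2_b(\R^d)$ with $\varphi\geqslant V^\circ$ in $\Int$ and $\varphi(x)=V^\circ(x)$. Given $\iota>0$, Step~2 and the Lindel\"of property provide a countable Borel partition of $\Int$ and controls $u_i$ with $\hat J(u_i)\leqslant\varphi+\iota$ on the $i$-th piece. Use a constant control $a$ on $[0,t]$. Afterwards use the $u_i$ selected by $X(t)$, driven by the shifted Brownian motion. Letting $\iota\to0$ gives
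\[
\varphi(x)\leqslant\Ex\Big[\int_0^te^{-\beta r}L(X(r),a)\,dr+e^{-\beta t}\varphi(X(t))\Big]+C\,\mathbb P(\tau\leqslant t).
\]
Since $\mathbb P(\tau\leqslant t)=O(t^2)$, It\^o's formula and $t\to0$ yield $\beta\varphi(x)\leqslant\Lc^a\varphi(x)+L(x,a)$.
\end{proof}

We use two facts about the reflected problem, \cite[Theorem 2.7 and the supersolution part of Theorem 2.11]{CCV}. First, $v_h\in C(\X)$. Second, if $v_h-\varphi$ has a local minimum relative to $\X$ at $x$, then either the supersolution inequality of Definition~\ref{df:visc} holds at $x$, or $x\in\partial\X$ and $D\varphi(x)\cdot D\phi(x)\geqslant h$. The convexity of $\U$ and the hypothesis $\mathbf H_4$ assumed in~\cite{CCV} play no role in these two facts.

\begin{lemma}\label{lm:super}
If $\mathbf S_1$ holds at every boundary point, then $v_\infty:=\sup_{h\geqslant0}v_h$ is a supersolution.
\end{lemma}

\begin{proof}
By \eqref{eq:order}, Lemma~\ref{lm:sub} and continuity, $|v_h|\leqslant\bar L/\beta$ on $\X$. So $v_\infty$ is bounded and lower semicontinuous. Let $v_\infty-\varphi$ have a strict local minimum at $x$. As the convergence is monotone, $v_h-\varphi$ has local minima at points $x_h\to x$ with $v_h(x_h)\to v_\infty(x)$. The alternative $D\varphi\cdot D\phi\geqslant h$ is impossible for large $h$, and the other one passes to the limit.
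\end{proof}

\subsection{The Comparison Principle}
\label{subsec:comp}

Fix a subsolution $\vs$ and a supersolution $\vS$, and write
\[
\Theta(x,x'):=\vs(x)-\vS(x'),\qquad (x,x')\in\X\times\X .
\]
This function is bounded and upper semicontinuous. The next lemma describes the couplings at our disposal. Both points use a control $u_*$, dictated by $\vS$, at speed $\lambda$. The first point may also use a control $a$ of our choice, and its driving noise may be rotated.

\begin{lemma}[Couplings]\label{lm:coupling}
Let $\Theta+B$ have a local maximum relative to $\X\times\X$ at $(x,x')$, where $x\in\Int$ and $B$ is $C^2$ near $(x,x')$. There is $u_*\in\U$ with the following property. For $\lambda>0$, $\vartheta\in[0,1]$, $a\in\U$ and an orthogonal $2d_W\times2d_W$ matrix $O$, put
\[
b=\begin{pmatrix}\lambda\mu(x,u_*)+\vartheta^2\mu(x,a)\\ \lambda\mu(x',u_*)\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\big[\sqrt\lambda\,\sigma(x,u_*),\ \vartheta\sigma(x,a)\big]\,O\\[2pt] \big[\sqrt\lambda\,\sigma(x',u_*),\ 0\big]\end{pmatrix},
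\]
and $\Lc B:=b\cdot DB+\frac12\Tr(\Sigma^\top D^2B\,\Sigma)$. Then, at $(x,x')$,
\begin{equation}\label{eq:coupling}
\Lc B\leqslant\lambda\big[L(x,u_*)-L(x',u_*)-\beta\Theta(x,x')\big]+\vartheta^2\big[L(x,a)-\beta\vs(x)\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\iota>0$. By the theorem on sums \cite[Theorem 3.2]{CIL}, there are matrices $Y,Y'$ such that $(-D_xB,Y)$ belongs to the closed superjet of $\vs$ at $x$, $(D_{x'}B,Y')$ belongs to the closed subjet of $\vS$ at $x'$ relative to $\X$, and
\[
\operatorname{diag}(Y,-Y')\leqslant-D^2B+\iota(D^2B)^2 .
\]
The supersolution inequality holds for some control $u_\iota$. Add it, with weight $\lambda$, to the subsolution inequalities for $u_\iota$ and $a$, with weights $\lambda$ and $\vartheta^2$. Since $OO^\top=I$, the second order terms sum to $\frac12\Tr(\Sigma^\top\operatorname{diag}(Y,-Y')\Sigma)$, with $u_\iota$ in place of $u_*$. We obtain \eqref{eq:coupling} for $u_\iota$, up to an error $O(\iota)$. Let $u_*$ be a limit point of $u_\iota$ as $\iota\to0$.
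\end{proof}

We call the choice $\lambda=1$, $\vartheta=0$, $O=I$ the \emph{synchronous} coupling.

\begin{proposition}[Cone property for pairs]\label{pr:cone}
Assume $\mathbf S_1$ and $\mathbf S_2$ at $p\in\partial\X$. There are $c_0>0$ and pairs $(x_i,x_i')\to(p,p)$ in $\X\times\X$ such that
\[
n\cdot(x_i-x_i')\geqslant c_0|x_i-x_i'|>0\qquad\text{and}\qquad\Theta(x_i,x_i')\to\Theta(p,p).
\]
\end{proposition}

\begin{proof}
\emph{Step 1 (Scaling).} Multiplying $N$ by a large constant, assume $N(\zeta)\geqslant|\zeta|$, and put $N(0)=0$. For a scale $t\in(0,1)$ and a pair $(x,x')$, write $\Delta=x-x'$ and
\[
\zeta=\frac{\Pi\Delta}{\sqrt t},\quad z=N(\zeta),\quad\eta=\frac{\Pi^\perp\Delta}t,\quad\xi=\frac{x'-p}{\sqrt t},\quad s=\frac{\psi(x)}t,\quad s'=\frac{\psi(x')}t .
\]
Let $Q_t\subset\X\times\X$ be the set where $|\zeta|,|\eta|,|\xi|,s'\leqslant1$, and let $m(t):=\max_{Q_t}\Theta$. The sets $Q_t$ increase with $t$ and contain $(p,p)$. In particular $m(t)\geqslant\Theta(p,p)$.

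We shall choose constants $A\geqslant1$, $\epsilon\in(0,1/4)$ and $R\geqslant1$, in this order, depending only on the data and the hypotheses at $p$. The constants $c,C$ and those implicit in $O(\cdot)$ are independent of $A,\epsilon,R$ and $t$. The scale $t$ is taken small, depending on everything else.

Put $c_0=1/(6R)$ and suppose the conclusion is false. By upper semicontinuity, there is $\varrho>0$ such that, near $(p,p)$,
\begin{equation}\label{eq:gap}
\Theta\leqslant\Theta(p,p)-\varrho\qquad\text{whenever }n\cdot\Delta\geqslant\frac{|\Delta|}{6R}>0 .
\end{equation}
Set $m^*=m(2Rt)$ and $\ell=\log(1/t)$. Every pair considered below satisfies $|\zeta|,|\xi|,s'\leqslant1$ and $|\eta|\leqslant2R$. Such a pair lies in $Q_{2Rt}$, so $\Theta\leqslant m^*$ there. It also satisfies $|\Delta|\leqslant2\sqrt t$ and $|x-p|\leqslant3\sqrt t$. Since $n\perp E$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
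s=s'+n\cdot\eta+O\big(|\zeta|+R\sqrt t\big).
\end{equation}
If moreover $z\leqslant\sqrt t$, then $|\Delta|\leqslant3Rt$. Hence \eqref{eq:gap} yields
\begin{equation}\label{eq:target}
\Theta\leqslant m^*-\varrho\qquad\text{if }z\leqslant\sqrt t\text{ and }n\cdot\eta\geqslant1/2 .
\end{equation}

For an operator $\Lc=b\cdot D+\frac12\Tr(\Sigma^\top D^2\,\cdot\,\Sigma)$, put $\G=t\Lc$ and $\nabla=\sqrt t\,\Sigma^\top D$. We call $\G f$ the scaled drift of $f$, and $\nabla f$ its scaled noise. The product rule reads $\G(fg)=f\,\G g+g\,\G f+\nabla f\cdot\nabla g$.

\medskip
\emph{Step 2 (A logarithmic barrier).} Choose a $C^2$ function $k(\eta)\geqslant0$, with first and second derivatives bounded independently of $R$, such that
\[
k=0\ \text{ if }|\eta|\leqslant R\text{ and }n\cdot\eta\geqslant\tfrac34,\qquad
k\geqslant1\ \text{ if }|\eta|\geqslant2R\text{ or }n\cdot\eta\leqslant\tfrac12 .
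\]
Define
\[
\chi=(1-s')^2-|\xi|^2-k(\eta),\qquad f=\log(1/z)+\sqrt z-1 .
\]
For $z\in(0,1]$ we have $0\leqslant f\leqslant\log(1/z)$. As a function of $\log z$, the function $f$ has first derivative in $[-1,0]$ and second derivative $\sqrt z/4$. We claim that, if $A$ is large,
\begin{equation}\label{eq:barrier}
\Theta+\frac\varrho\ell(\chi f-A)\leqslant m^*\quad\text{on }\ \mathcal K:=\big\{|\xi|\leqslant1,\ s'\leqslant1,\ |\eta|\leqslant2R,\ \sqrt t\leqslant z\leqslant1\big\}\subset\X\times\X.
\end{equation}
If $E=\{0\}$, then $\mathcal K$ is empty and there is nothing to prove.

Suppose \eqref{eq:barrier} fails, and let $(x,x')$ maximize its left side over the compact set $\mathcal K$. Then $\chi f>A$ at this point. As $\chi\leqslant1$, it follows that
\begin{equation}\label{eq:where}
f>A,\qquad z<e^{-A},\qquad\chi>\frac1{\log(1/z)} .
\end{equation}
Positivity of $\chi$ gives $|\xi|<1$, $s'<1$, $|\eta|<2R$ and $n\cdot\eta>1/2$. The case $z=\sqrt t$ is excluded by \eqref{eq:target}, because $f\leqslant\ell/2$. The maximum is therefore a local one relative to $\X\times\X$. By \eqref{eq:taylor}, $s>0$ if $A$ is large, so $x\in\Int$.

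Let $u_*$ be given by Lemma~\ref{lm:coupling}. The brackets in \eqref{eq:coupling} are bounded, and $\sqrt t\,\ell\to0$. Thus, for small $t$,
\begin{equation}\label{eq:upper}
\G(\chi f)\leqslant1\quad\text{at }(x,x')\text{, for every coupling with }\lambda\leqslant t^{-1/2}.
\end{equation}
From $|\Delta|\leqslant\sqrt t\,z+2Rt$ and $z\geqslant\sqrt t$ we also have, for small $t$,
\begin{equation}\label{eq:delta}
|\Delta|\leqslant z,\qquad|\Delta|/\sqrt z\leqslant2\sqrt t .
\end{equation}
We contradict \eqref{eq:upper} by using two couplings in turn.

\medskip
\emph{Step 3 (The control $u_*$ is almost tangential).} Use the synchronous coupling, and let
\[
\omega:=|\nabla s'|=|\sigma(x',u_*)^\top D\psi(x')|/\sqrt t .
\]
The scaled drifts of $s',\xi,\eta$ and the scaled noises of $\xi,\eta$ are $O(1)$. Hence $\G\chi\geqslant\omega^2-C$ and $|\nabla\chi|\leqslant2\omega+C$. The scaled drift and noise of $\zeta$ are $O(|\Delta|)=O(z)$, so $|\G f|+|\nabla f|\leqslant C$. Now \eqref{eq:upper} gives
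\[
f\,(\omega^2-C)\leqslant C(1+\omega).
\]
Since $f\geqslant1$, we conclude that $\omega\leqslant C$. As $|x'-p|\leqslant\sqrt t$, this implies
\begin{equation}\label{eq:almost}
|\sigma(p,u_*)^\top n|\leqslant C\sqrt t .
\end{equation}

\medskip
\emph{Step 4 (Rotating the noise).} Apply $\mathbf S_2$ to $u_*$ and $\zeta$, obtaining $a,\vartheta,T,M_0,M_1$. By \eqref{eq:S2a} and \eqref{eq:almost},
\[
P_0:=\sigma(x,u_*)T=M_0+O(\sqrt t),\qquad P_1:=\vartheta\sigma(x,a)=M_1+O(\sqrt t).
\]
Take $\lambda=1/z\leqslant t^{-1/2}$ and $S=\sqrt z\,T$. If $A$ is large, then $|S|\leqslant1$, and the matrix
\[
O=\begin{pmatrix}O_1&S\\-S^\top&O_2\end{pmatrix},\qquad O_1=(I-SS^\top)^{1/2},\quad O_2=(I-S^\top S)^{1/2},
\]
is orthogonal. Note that $O_1-I=-S(I+O_2)^{-1}S^\top$. For this coupling, the difference of the two rows of $\Sigma$ is $[Z_1,Z_2]$, where
\[
Z_1=-\big(P_0(I+O_2)^{-1}+P_1\big)S^\top+\frac{\sigma(x,u_*)-\sigma(x',u_*)}{\sqrt z},\qquad Z_2=P_0+P_1O_2 .
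\]
The ranges of $M_0$ and $M_1$ lie in $E$. Using \eqref{eq:delta} and $\sqrt t\leqslant z$, we obtain
\begin{equation}\label{eq:Z}
|Z_1|\leqslant C\sqrt z,\qquad|Z_2-M|\leqslant Cz,\qquad|\Pi^\perp Z_1|+|\Pi^\perp Z_2|\leqslant C\sqrt t .
\end{equation}
Also $\Lc\Delta=O(1+|\Delta|/z)=O(1)$. With $\omega\leqslant C$, the scaled coefficients are as follows, the noise being split into its two blocks of $d_W$ columns:
\[
\begin{array}{c|ccc}
&\text{drift}&\text{first block}&\text{second block}\\\hline
\xi,\ s'&O(1/z)&O(z^{-1/2})&0\\
\eta&O(1)&O(1)&O(1)\\
\zeta&O(\sqrt t)&O(z^{1/2})&M+O(z)
\end{array}
\]
Consequently $\G\chi\geqslant-C/z$. Since $|D_\zeta f|\leqslant C/z$, each block contributes $O(1/z)$ to $\nabla\chi\cdot\nabla f$. By \eqref{eq:S2b} and $|D^2\log N|\leqslant C/z^2$,
\[
\G\log z\leqslant C/z,\qquad|\nabla\log z|\geqslant(K^{-1}-Cz)/z .
\]
For large $A$ this gives $\G f\geqslant cz^{-3/2}-C/z$. Combining these bounds with \eqref{eq:where},
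\[
\G(\chi f)\geqslant\frac{c\,z^{-3/2}}{\log(1/z)}-\frac{C\log(1/z)}z .
\]
Fix $A$ so large that the right side exceeds $1$ for all $z<e^{-A}$. This contradicts \eqref{eq:upper} and proves \eqref{eq:barrier}.

Now let $\epsilon$ be so small that $0<|\zeta|\leqslant\epsilon$ implies $z\leqslant1$ and $f\geqslant2(A+1)$. Then
\begin{equation}\label{eq:good}
\Theta\leqslant m^*-\frac\varrho\ell\qquad\text{if }|\zeta|,|\xi|,s'\leqslant\epsilon,\quad|\eta|\leqslant R,\quad n\cdot\eta\geqslant\tfrac34 .
\end{equation}
Indeed, $\chi\geqslant1/2$ on this set. Apply \eqref{eq:barrier} if $z\geqslant\sqrt t$, and \eqref{eq:target} otherwise.

\medskip
\emph{Step 5 (A barrier for the inward control).} Fix $x'$ with $|\xi|,s'\leqslant\epsilon$. In this step only $x$ varies, and $\G,\nabla$ refer to the operator $\Lc^{\hat a(x)}$. For $\kappa>0$ put $R=e^{\kappa/2}$ and
\[
r=e^{-\kappa s}|\eta|^2,\qquad g=1-\frac{|\zeta|^2}{\epsilon^2}-r,\qquad\Omega=\{x\in\Int: s\leqslant1,\ g\geqslant0\}.
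\]
On $\Omega$ we have $|\zeta|\leqslant\epsilon$, $r\leqslant1$ and $|\eta|\leqslant R$. By \eqref{eq:inward}, $\G s\geqslant\nu$ and $|\nabla s|\leqslant C\sqrt t$, while $\zeta$ and $\eta$ have scaled drift and noise $O(1)$. For small $t$, it follows that $\G r\leqslant-\kappa\nu r+C$ and $|\nabla r|\leqslant C$. The ellipticity on $E$ in \eqref{eq:inward} then gives
\[
\G g\geqslant\kappa\nu r-\frac{C}{\epsilon^2},\qquad|\nabla g|\geqslant\frac{2\nu|\zeta|}{\epsilon^2}-C .
\]
Decrease $\epsilon$ so that $\nu/\epsilon-C\geqslant1$, and so that \eqref{eq:taylor} forces $n\cdot\eta\geqslant3/4$ on $\Omega\cap\{s=1\}$ for small $t$. Then fix $\kappa=4C/(\nu\epsilon^2)$, which determines $R$.

At each point of $\Omega$, one of three things happens: $g\geqslant1/2$; or $r\geqslant1/4$, and then $\G g\geqslant0$; or $|\zeta|\geqslant\epsilon/2$, and then $|\nabla g|\geqslant1$. In all three cases, for a constant $C_\epsilon$,
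\[
\G(g^2)=2g\,\G g+|\nabla g|^2\geqslant\tfrac12|\nabla g|^2-C_\epsilon g^2 .
\]
Let $\Lambda=(C_\epsilon+1)/\nu$ and $B=e^{\Lambda(s-1)}g^2$. Then $0\leqslant B\leqslant1$ on $\Omega$ and, for small $t$,
\[
e^{-\Lambda(s-1)}\G B\geqslant\tfrac12|\nabla g|^2+g^2-C\Lambda\sqrt t\,g\,|\nabla g|\geqslant0 .
\]

Let $C_*=(1+\beta\sup|\vs|+\sup|L|)/\nu$. For $\iota>0$, the function
\[
\Theta(\cdot,x')+\frac\varrho\ell B+C_*\psi+\iota\log\psi
\]
attains its maximum over $\Omega$. For small $\iota$, it cannot do so at a point where $s<1$ and $g>0$. At such a point, the subsolution inequality for the control $\hat a(x)$ would contradict $\G B\geqslant0$, \eqref{eq:inward} and \eqref{eq:log}. Where $g=0$, we have $B=0$ and $\Theta\leqslant m^*$. Where $s=1$, the bound \eqref{eq:good} applies. Letting $\iota\to0$, we get
\begin{equation}\label{eq:growth}
\Theta(x,x')+\frac\varrho\ell B(x)\leqslant m^*+C_*t\qquad(x\in\Omega).
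\end{equation}
By \eqref{eq:ext}, this also holds at the points $x\in\partial\X$ where $g>0$.

\medskip
\emph{Step 6 (Summing over scales).} If $\delta\in(0,1)$ is small, independently of $t$, then every pair in $Q_{\delta t}$ satisfies $|\xi|,s'\leqslant\epsilon$ and $g\geqslant1/2$, and also $s<1$ by \eqref{eq:taylor}. Thus \eqref{eq:growth} gives, for all small $t$,
\[
m(\delta t)\leqslant m(2Rt)-\frac{e^{-\Lambda}\varrho}{4\log(1/t)}+C_*t .
\]
Sum this over $t_i=t_0(\delta/2R)^i$. Since $\sum t_i<\infty$ and $\sum1/\log(1/t_i)=\infty$, we find $m(\delta t_i)\to-\infty$. This contradicts $m\geqslant\Theta(p,p)$.
\end{proof}

\begin{theorem}[Comparison]\label{tm:comparison}
Assume $\mathbf H$, and assume $\mathbf S_1$ and $\mathbf S_2$ at every boundary point. Then every subsolution $\vs$ and every supersolution $\vS$ satisfy $\vs\leqslant\vS$ on $\X$.
\end{theorem}

\begin{proof}
Let $p$ maximize $\vs-\vS$ over $\X$. If $p\in\partial\X$, take the pairs $(x_i,x_i')$ of Proposition~\ref{pr:cone}, and put $\Delta_i=x_i-x_i'$ and $r_i=|\Delta_i|$. If $p\in\Int$, take $x_i=x_i'=p$, $\Delta_i=0$ and $r_i=1/i$. Let $(y_i,y_i')$ maximize
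\[
\Theta(x,x')-\frac{|x-x'-\Delta_i|^4}{r_i^4}-|x'-p|^4
\]
over $\X\times\X$, and put $e_i=|y_i-y_i'-\Delta_i|/r_i$.

Evaluating at $(x_i,x_i')$ shows that the maximum is at least $\Theta(p,p)-o(1)$. Hence $e_i$ is bounded and $|y_i-y_i'|\leqslant Cr_i\to0$. Upper semicontinuity and the choice of $p$ then give $\limsup\Theta(y_i,y_i')\leqslant\Theta(p,p)$. Therefore
\[
e_i\to0,\qquad y_i,y_i'\to p,\qquad\Theta(y_i,y_i')\to\Theta(p,p).
\]
For large $i$ the point $y_i$ is interior. This is clear if $p$ is interior, and otherwise
\[
\psi(y_i)=\psi(y_i')+n\cdot\Delta_i+o(r_i)\geqslant c_0r_i-o(r_i)>0 .
\]
Apply Lemma~\ref{lm:coupling} with the synchronous coupling. The drift and the noise of $x-x'$ are $O(r_i)$, so
\[
\beta\,\Theta(y_i,y_i')\leqslant C\big(r_i+e_i^2+e_i^3+|y_i'-p|^2\big)\to0 .
\]
Hence $\Theta(p,p)\leqslant0$.
\end{proof}

\begin{theorem}[The state-constrained problem]\label{tm:value}
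Under the hypotheses of Theorem~\ref{tm:comparison}:
\begin{itemize}
\item[(i)] $V=V^\circ$ in $\Int$, and this function extends continuously to $\X$;
\item[(ii)] the extension is the unique constrained viscosity solution of \eqref{eq:hjb};
\item[(iii)] the reflected value functions $v_h$ converge to it uniformly on $\X$ as $h\to\infty$.
\end{itemize}
In particular, this holds if at each boundary point one case of Lemma~\ref{lm:S1} and one case of Lemma~\ref{lm:S2} apply.
\end{theorem}

\begin{proof}
Extend $V^\circ$ by \eqref{eq:ext}. Lemmas~\ref{lm:sub} and~\ref{lm:super} and Theorem~\ref{tm:comparison} give $V^\circ\leqslant v_\infty$ on $\X$. By \eqref{eq:order}, $v_\infty\leqslant V\leqslant V^\circ$ in $\Int$. The inequality $v_\infty\leqslant V^\circ$ extends to $\partial\X$ by the lower semicontinuity of $v_\infty$. Thus $V^\circ=v_\infty$ is both upper and lower semicontinuous on $\X$, and it is a constrained viscosity solution. Uniqueness follows from Theorem~\ref{tm:comparison}, and (iii) from Dini's theorem.
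\end{proof}

\subsection{Examples}
\label{subsec:ex}

The first example illustrates the theorems. The second shows that the thresholds in Lemma~\ref{lm:S2} are sharp. The third shows that $\mathbf S_1$ cannot be replaced by Soner's condition alone.

\subsubsection{A System Whose Noise Cannot Be Switched Off}

Let $\X$ be the closed unit ball of $\R^d$, $d\geqslant4$, with $\psi=(1-|x|^2)/2$ on $\X$. A control is a triple $(P,u_1,u_2)$, where $P$ is an orthogonal projection of rank at most two, $u_1\in[0,1]$ and $u_2\in[-1,1]$. On $\X$, put
\[
\mu=-d\,u_2\,x,\qquad\sigma=\big[(I-xx^\top)(I-P),\ u_1x\big].
\]
The constant control $(0,0,1)$ is inward, since $\Lc^u\psi=(d+1)/2$ on the sphere. Every control has rank at least $d-3$ there. By Lemmas~\ref{lm:S1}(i) and~\ref{lm:S2}(a), both theorems apply for every cost satisfying $\mathbf H$ and every $\beta>0$.

In this system no control removes the noise at a boundary point, although each single direction of noise is removed by some control.

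\subsubsection{Failure Above Effective Dimension Two}

\begin{theorem}\label{tm:sharp}
Let $j\geqslant0$, $k\geqslant2$, $d=j+k+1$ and $\beta>0$. Let $\A$ be a compact set of positive definite $k\times k$ matrices with $\mathfrak d(\A)>2$. There is a control system in the unit ball of $\R^d$, satisfying $\mathbf H$ and with data of class $C^\infty$ in $x$, such that:
\begin{itemize}
\item[(i)] one constant control is inward and has rank $d-1$ at every boundary point, so that $\mathbf S_1$ holds everywhere;
\item[(ii)] at each boundary point, either all tangential controls have rank $d-1$, or their covariances are, in a suitable basis of the tangent space, exactly the matrices $I_j\oplus a$ with $a\in\A\cup\{0\}$;
\item[(iii)] there are interior points at which $V$ is discontinuous and $v_\infty=V<V^\circ$. In particular, comparison fails.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1 (The system).} The torus $\mathbb T^j$ embeds in $\R^{j+k}$ with trivial normal bundle. Hence some relatively open subset of $\X$ has smooth coordinates
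\[
(\theta,z,y)\in\mathbb T^j\times\{z\in\R^k:|z|<3\}\times[0,3),
\]
in which $\partial\X$ is $\{y=0\}$. Write $\D_a=\frac12\Tr(aD_z^2)$ and fix $a_0\in\A$. The control set consists of $\A$ and two further points, labelled $1$ and $2$. In these coordinates the generators are
\[
\Lc^a=\tfrac12\Delta_\theta+\D_a+\partial_y,\qquad
\Lc^1=\tfrac12\Delta_\theta-\partial_y,\qquad
\Lc^2=\tfrac12\Delta_\theta+\Lambda\big(\tfrac12|z|^2\partial_y^2+y^2\D_{a_0}\big),
\]
with $\Lambda$ chosen below. Their dispersions are smooth. For the last one, the noise is $\sqrt\Lambda\,z\cdot dW'$ in $y$ and $\sqrt\Lambda\,y\,a_0^{1/2}dW''$ in $z$, with $W',W''$ independent.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $\{|z|,y\leqslant1\}$ and supported in $\{|z|,y\leqslant2\}$. Replace each pair $(\mu,\sigma)$, written in Euclidean coordinates, by
\[
\big(\chi^2\mu-(1-\chi)^2d\,x,\ \ [\chi\sigma,\ (1-\chi)(I-xx^\top)]\big),
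\]
and extend these functions smoothly and with compact support outside $\X$. Every $a\in\A$ then satisfies (i). The first alternative in (ii) holds where $\chi<1$, and the second where $\chi=1$.

For a small $\rho\in(0,1/4)$, let $\mathcal O=\{|z|,y<\rho\}$. The controls in $\A$ have cost $1$. The other two have a smooth cost with values in $[0,1]$, equal to $0$ on $\{|z|,y\leqslant\rho/2\}$ and to $1$ outside $\{|z|,y\leqslant3\rho/4\}$.

From a point with $z=0$ and $0<y<\rho/2$, use control $1$ until $y=0$, and control $2$ afterwards. The state then remains on $\{z=0,\ y=0\}$ at no cost. Therefore
\begin{equation}\label{eq:axis}
v_\infty=V=0\quad\text{on }\{z=0,\ 0<y<\rho/2\}.
\end{equation}

\emph{Step 2 (A positive subsolution off the axis).} Here $\alpha^*>0$. Put $N=\Phi^{-1/\alpha^*}$ and fix $0<\gamma<\min\{1,\alpha^*\}$. Since $N^{-\gamma}$ is a concave increasing function of $\Phi$, we have $\D_aN^{-\gamma}\leqslant0$ for all $a\in\A$. By ellipticity this implies $\D_a\log N\geqslant c|z|^{-2}$, and hence $\D_aN^\gamma\geqslant c|z|^{\gamma-2}$.

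For $z\neq0$, put $Y=y+|z|^2$ and $S=Y^\gamma N(z)^{-\gamma}$. The product rule gives
\begin{equation}\label{eq:S}
\D_aS\leqslant C\frac SY,\qquad\partial_yS=\gamma\frac SY,\qquad\partial_y^2S\leqslant0,\qquad\frac SY\leqslant C|z|^{\gamma-2}.
\end{equation}
Let $G(S)=1+(1+S)^{-1}$, which is convex and decreasing, and define
\[
w=G(S)+AN^\gamma-3\beta y .
\]
By \eqref{eq:S}, we may fix $A$ so large that $\Lc^aw\geqslant-3\beta$ for all $a\in\A$. Clearly $\Lc^1w\geqslant3\beta$. Using \eqref{eq:S} and $|G'(S)|S\leqslant1$, we also find
\[
\Lambda^{-1}\Lc^2w\geqslant c\,G''(S)\Big(\frac{|z|^2S^2}{Y^2}+y^2|D_zS|^2\Big)-Cy .
\]
We claim that the first term on the right is bounded below by a positive constant. Let $s=Y/|z|$, so that $S$ is comparable to $s^\gamma$.
\begin{itemize}
\item If $y\leqslant|z|$, then $s\leqslant2$. So $G''(S)\geqslant c$ and $|z|^2S^2/Y^2\geqslant cs^{2\gamma-2}\geqslant c$.
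\item If $y\geqslant|z|$, then $1\leqslant s\leqslant2y/|z|$ and $z\cdot D_zS=\gamma S(2|z|^2/Y-1)\leqslant-\gamma S/2$. So $G''(S)\,y^2|D_zS|^2\geqslant cs^{2-\gamma}\geqslant c$.
\end{itemize}
Choose $\rho$ small and then $\Lambda$ large. On $\mathcal O\cap\{z\neq0\}$ we obtain $1/2\leqslant w\leqslant3$ and $\Lc^2w\geqslant3\beta$. Hence, on this set,
\begin{equation}\label{eq:w}
\Lc^uw-\beta w\geqslant-6\beta L(\cdot,u)\quad\text{for every control }u .
\end{equation}

\emph{Step 3 (Conclusion).} Start from an interior point $x\in\mathcal O$ with $z\neq0$, and use any control that keeps the state in $\X$. Let $\tau$ be the exit time from $\mathcal O$. Before $\tau$, the process $N(z)^{-\gamma}$ is a positive local supermartingale, so $z$ does not reach zero. It\^o's formula and \eqref{eq:w} give
\[
\tfrac12\leqslant w(x)\leqslant6\beta J_x(u)+3\,\Ex e^{-\beta\tau}.
\]
The cost equals $1$ within a fixed distance of the exit point, and the coefficients are bounded. Hence $J_x(u)\geqslant c\,\Ex e^{-\beta\tau}$. It follows that $V\geqslant c_1>0$ at all interior points of $\mathcal O$ with $z\neq0$.

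Thus $V$ is discontinuous on the set in \eqref{eq:axis}. Since $V^\circ\geqslant V$ and $V^\circ$ is upper semicontinuous, $V^\circ\geqslant c_1$ on that set. By Lemmas~\ref{lm:sub} and~\ref{lm:super}, the pair $V^\circ,v_\infty$ violates comparison.
\end{proof}

Take $\A=\{I_3\}$ and $j=d-4$. This gives, in every dimension $d\geqslant4$, a counterexample with three controls in which all tangential controls have rank at least $d-4$. So $d-3$ cannot be lowered in Lemma~\ref{lm:S2}(a), and codimension two cannot be raised in (b).

Take instead $j=0$. Together with Lemma~\ref{lm:S2}(a) and (d), we obtain an equivalence: comparison holds for all systems with properties (i) and (ii) if and only if $\mathfrak d(\A)\leqslant2$. For the family $\A=\{I\leqslant a\leqslant\Lambda I\}$, this is the condition $\Lambda\geqslant d-2$.

\subsubsection{Failure Under Soner's Condition Alone}

Let $d=3$, so that the rank condition in Lemma~\ref{lm:S2}(a) is vacuous. Write $x=(z,y)\in\R^2\times\R$, and let $\X$ be a smooth compact domain that coincides with $\{y\geqslant0\}$ in the ball of radius $3$. For each unit vector $e\in\R^2$ there is a control of cost $1$ with
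\[
dZ=e\,dW,\qquad dY=2Z\cdot e\,dW+\tfrac12\,dt ,
\]
where $W$ is scalar. One further control has cost $0$, with $dZ=0$ and $dY=-|Z|\,dt$. To every drift add $\chi D\psi$, where $\chi\geqslant0$ is smooth, vanishes on the unit ball, and is a large constant outside the ball of radius $2$. Soner's condition holds: use $e\perp z$ inside the ball of radius $2$, and the last control outside it.

Clearly $V(0,y)=0$ for $0<y<1$. Now start from a point with $0<y<|z|^2<1/32$, use any control that respects the constraint, and put $G=|Z|^2-Y$. Until $|Z|$ reaches $1/4$, the process $G$ has no martingale part and its derivative is $1/2$ or $|Z|$. It is thus positive, the state stays in the unit ball, and
\[
G'\geqslant|Z|\geqslant\sqrt G .
\]
Hence $|Z(t)|\geqslant t/2$, and $|Z|$ reaches $1/4$ by time $1/2$. The expected increase of $|Z|^2$ up to that moment, which is at least $1/32$, equals the expected time spent on the controls of cost $1$. Therefore $V(z,y)\geqslant e^{-\beta/2}/32$, and $V$ has no continuous extension to the origin.

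\end{document}
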